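# What One Float per Client Can Buy: The Minimax Error of Reference-Based Federated Mean Estimation When Relevant Clients Are Rare

Claude

*Autonomous unpublished manuscript*

A federated learning (FL) server with a small reference dataset can collect a short report from every client before deciding who may use the uplink. Clipper-RobustFL sets its client weights in this way, from one discrepancy value per client. In this work, we determine how far this design can be improved for learning a $d$-dimensional sub-Gaussian mean. There are $N$ clients with $D$ samples each. At least $k$ of them are close to the target, and the rest have arbitrary distributions. Each client sends $b$ report bits, and $K\ge k$ clients may upload in full. For fixed $\eta>0$, large $N$, $kK\le N^{1-\eta}$, and $b\ge C\log(2d)$, we find the minimax squared error over all interactive protocols up to a constant factor.

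The answer has a long plateau. Suppose that the reference dataset also has $D$ samples, the $k$ clients match the target mean, and $k\ge d\ge C\log N$. The weights of Clipper-RobustFL can then incur an error of order $d/D$, while one scalar per client suffices for $\sqrt{d\log N}/D$. No protocol improves on this order until $b$ exceeds $\sqrt{d\log N}$. From there, the optimal error falls as $d\log N/(Db)$, down to a floor of $\log N/D$.

CCS Concepts: • **Computing methodologies** → **Machine learning**; **Distributed algorithms**; • **Theory of computation** → **Communication complexity**

Additional Key Words and Phrases: federated learning, client sampling, data drift, minimax lower bounds

## 1 INTRODUCTION

In wireless federated learning (FL), a broadcast is cheap, a scalar report is nearly free, and a model upload is expensive. The Clipper framework of Xu, Liang, Boudreau, and Sokun [18] is built on this asymmetry: all clients send scalars, and only a few sampled clients send models.

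Its robust variant, Clipper-RobustFL, also uses scalars to decide whose data are worth learning from. The server broadcasts a reference dataset $\mathcal D_r$. Client $n$ returns one float, the discrepancy $d_{\mathcal F}(\mathcal D_n,\mathcal D_r)$, which is the largest gap between the empirical losses on the two datasets. Following [12], the server then solves

$$\min_{\boldsymbol p}\ 2\sum_{n=1}^N p_n\,d_{\mathcal F}(\mathcal D_n,\mathcal D_r)+\lambda_r\sqrt{\sum_{n=1}^N p_n^2/D_n} \tag{1}$$

over the probability simplex, where $D_n=|\mathcal D_n|$, and trains on the $\boldsymbol p$-weighted loss.

This design leaves much room for change. The clients could report a different statistic, or many statistics. The server could adapt each question to earlier answers, and it need not output a weighted minimizer. To judge these options, we need a lower bound that covers all of them.

We give such a bound, with matching algorithms, for mean estimation. We focus on large populations in which relevant clients are too rare to be found by blind sampling. Our contributions are as follows:

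- **A lower bound for all interactive protocols.** It applies when $k$ relevant clients and $K\ge k$ uploads satisfy $kK\le N^{1-\eta}$. It allows an unlimited downlink, unlimited computation, and uploads that reveal entire datasets. It therefore covers every sampling and power allocation rule within these budgets. When the reference dataset has at least $d$ samples, it extends to linear classification with the 0–1 loss.
- **Matching algorithms.** An efficient algorithm uses one $O(\log d)$-bit report per client. A second algorithm uses sketches and exponential server time. Together they attain the lower bound up to a constant factor for every report length $b\ge C\log(2d)$.
- **The gap to the weights in (1).** We construct an instance on which these weights gain nothing over a single relevant client, for every $\lambda_r$. In the equal-size regime of the abstract, their error can be reduced by a factor of order $\sqrt{d/\log N}$ without longer reports. Any further reduction in order needs more than $\sqrt{d\log N}$ bits per client.

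Section 2 reviews related work. Section 3 presents the model and the main theorems. Section 4 studies three ways of using the reports, and Section 5 concludes. The proofs are in the appendices.

## 2 RELATED WORK

### 2.1 Learning from Many Sources with a Reference Dataset

Konstantinov and Lampert [12] derived (1) from a generalization bound. That bound contains an average of per-source complexities, which does not shrink as sources are pooled. MeritFed [16] fits aggregation weights to the target loss, but every client uploads in every round. Hanneke and Kpotufe [11] proved limits on adapting to unknown source quality, and Charikar, Steinhardt, and Valiant [6] studied learning from a small trusted sample and a large untrusted one. Neither of the last two works restricts communication.

The closest work is by Blanchard, Fermanian, and Marienwald [4], extending [13]. They improve a high-dimensional target mean by convex combinations of other sample means, chosen by tests or by minimizing a risk bound. For identity covariances, their tests resolve squared distances of order $\sqrt d\,(1/D+1/D_r)\log N$, where $D_r$ is the target sample size. A gain of order $\sqrt d$, up to logarithms, is thus known, and our scalar algorithm is a sequential relative of their estimators. Their minimax analysis is centralized and emphasizes the limit of large dimension. We show that, when relevant clients are rare, the $\sqrt d$ scale is a communication barrier, and we determine how many bits are needed to pass it.

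### 2.2 Inference under Communication Constraints

Interactive lower bounds are known for distributed estimation [1, 5] and for two-party correlation estimation [10]. Distributed testing exhibits a transition between reporting local test outcomes and reporting coordinates [15]. In those problems, the informative parties are known. Here they must be found, and the clients can use the broadcast reference to decide what to report. We are not aware of an earlier tight bound for this problem.

Our proofs combine several known tools. The lower bound uses Gaussian hypercontractivity [14], which also appears in [10], and a second-moment calculation in the style of sparse mixture detection [7]. The algorithms use Frank–Wolfe steps [8] as in herding [3], the specialist update of [9], and randomized rounding as in [2].

## 3 A GENERAL FRAMEWORK OF REFERENCE-BASED CLIENT SELECTION

### 3.1 System Model

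We use the loss $\ell(w,z)=\|w\|^2-2\langle w,z\rangle$ on $\mathbb R^d$. If the reference distribution has mean $\theta$, the excess risk of $w$ is $\|w-\theta\|^2$. We call this quantity the *error*.

A random vector $z$ has *proxy* $\sigma^2$ if $\mathbb E e^{\langle v,z-\mathbb Ez\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. The server holds $D_r\ge2$ samples from the reference distribution. Each of the $N$ clients holds $D\ge2$ samples from its own distribution. All samples are independent.

**Assumption 1 (Relevant clients).** *The reference distribution has proxy 1. At least $k\ge1$ clients, called relevant, have distributions with proxy 1 and means $\theta_n$ satisfying $\|\theta_n-\theta\|\le\delta$. The other distributions are arbitrary.*

The parameters $k$ and $\delta$ are known, but the relevant clients are not. All clients follow the protocol. We write $L=\log N$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

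### 3.2 Minimax Formulation

A protocol has shared randomness and unlimited broadcasts. In each step, the server uses everything it has seen to choose a client and one of two actions:

- **Report.** The client sends one bit, which may be any function of its dataset and the broadcasts.
- **Upload.** The client reveals its entire dataset.

In a *$(b,K)$-protocol*, each client reports at most $b$ bits, and on every input the expected number of uploading clients is at most $K$. The server finally outputs a vector $\hat w$.

Let $\mathcal R^*$ be the infimum of all $\epsilon$ such that some $(b,K)$-protocol has error at most $\epsilon$, with probability at least $3/4$, on every instance satisfying Assumption 1.

### 3.3 The Minimax Error

Define

$$\Gamma=\min\left\{\sqrt{\frac{dL}{DD_r}},\ \frac{dL}{D\min\{b,d\}}\right\},\qquad
\Psi=\min\left\{\frac d{D_r},\ \delta^2+\frac d{kD}+\frac L{D_r}+\Gamma\right\}. \tag{2}$$

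Here $d/D_r$ is the error of the reference alone, and $\delta^2+d/(kD)$ is the error of pooling $k$ known relevant clients. The terms $L/D_r$ and $\Gamma$ are the price of finding those clients.

**Theorem 1.** *For every $\eta\in(0,1)$, there are $c_\eta>0$ and $N_\eta$ such that the following holds. If $N\ge N_\eta$, $b\ge1$, $K\ge k$, and $kK\le N^{1-\eta}$, then*

$$\mathcal R^*\ge c_\eta\Psi .$$

*This remains true if all distributions are Gaussian with identity covariance.*

Proof. See Appendix A. □

**Theorem 2.** *There is an absolute constant $C$ such that, if $N\ge C$, $K\ge k$, and $b\ge C\log(2d)$, then*

$$\mathcal R^*\le C\Psi .$$

*The protocol never uses more than $k$ uploads.*

Proof. See Appendix B. □

Under both sets of conditions, $\mathcal R^*=\Theta_\eta(\Psi)$. For $D_r=D$, $\delta=0$, and $k\ge d\ge L$, this gives three regimes:

| Report bits per client | Order of the minimax error |
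|---|---|
| $C\log(2d)\le b\le\sqrt{dL}$ | $\sqrt{dL}/D$ |
| $\sqrt{dL}\le b\le d$ | $dL/(Db)$ |
| $b\ge d$ | $L/D$ |

**Remark 1.** *The plateau has a simple interpretation. Suppose the irrelevant clients lie at squared distance $\epsilon$ from the target. A coordinate in which a client can be compared with $\theta$ gives about $D\epsilon/d$ nats of evidence. The reference is worth $D_r\epsilon$ such coordinates, and a report is worth at most $b$ more. Finding a rare client takes about $L$ nats, which requires $(D\epsilon/d)(D_r\epsilon+\min\{b,d\})\gtrsim L$. This is the condition $\epsilon\gtrsim\Gamma$. Lemma 1 makes the accounting rigorous.*

**Remark 2.** *Theorem 1 needs some restriction on $K$. If $K=N$, the server can collect all datasets and simulate reports of any length, so the plateau disappears.*

### 3.4 Consequences for Clipper

**Corollary 1.** *Consider a Clipper-type algorithm that runs for $T$ rounds and samples $m$ clients per round in expectation, over channels independent of the data. Suppose each client sends at most $b$ bits besides its model uploads. If $N\ge N_\eta$ and $k\max\{k,mT\}\le N^{1-\eta}$, the lower bound of Theorem 1 applies, whatever the sampling, power allocation, local update, and aggregation rules.*

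Proof. Include the channel gains in the shared randomness, and let each client reveal its dataset when it is first sampled. The server can then simulate the algorithm with $K=\max\{k,mT\}$. □

Clipper-RobustFL is formulated for bounded losses and evaluated on binary classification. The lower bound transfers to that setting.

**Corollary 2.** *Let each reference sample be $(yz,y)$, where $y$ is a uniform sign and $z\sim\mathcal N((1,\theta),I_{d+1})$ is independent of $y$. Let client $n$ have the same model with parameter $\theta_n$, and suppose $\|\theta_n-\theta\|\le\delta$ for at least $k$ clients. Assume the conditions of Theorem 1 and $D_r\ge d$. Then every $(b,K)$-protocol that outputs a homogeneous linear classifier has, on some instance, excess 0–1 risk at least $c'_\eta\Psi$ with probability greater than $1/4$. Here $c'_\eta>0$ depends only on $\eta$.*

Proof. See Appendix C. □

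## 4 CASE STUDIES

We first examine the weights in (1), and then give the two algorithms behind Theorem 2.

### 4.1 Case One: Discrepancy Weights

An empirical discrepancy measures both the drift of a client and its sampling noise. Pooling removes the noise but keeps the drift. The weights in (1) cannot tell the two apart.

**Proposition 1.** *Suppose $N\ge C$, $k\le N/4$, and $d\ge CL\max\{1,D/D_r\}$. Let the model set be a centered ball of radius at least $\sqrt{2d/D}$. There is an instance with $\delta=0$ on which the following holds with probability $1-O(1/N)$. For every $\lambda_r\ge0$ and every solution of (1), the minimizer of the weighted empirical loss has error at least $d/(32D)$.*

Proof. See Appendix C. □

### 4.2 Case Two: One Scalar per Client

Let $X_n$ and $X_n'$ be the means of two disjoint sets of $\lfloor D/2\rfloor$ samples at client $n$. Define $Y$ and $Y'$ likewise from the reference dataset. Set

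$$R_0^2=\frac dD+\frac L{D_r}+\delta^2,\qquad R=C_2\sqrt{d/D}.$$

The numbered constants are absolute and are fixed in Appendix B.

Algorithm 1 first finds a rough estimate $o$, which we call the anchor. It then asks fresh clients how well they would correct the current model.

> **Algorithm 1: Scalar Selection**
>
> *// Phase (1)*
> 1. Each client joins the anchor group independently with probability $1/2$. The server broadcasts $Y$.
> 2. Each member reports $\min\{\lfloor\|X_n-Y\|^2/R_0^2\rfloor,\lceil C_1d\rceil\}$.
> 3. A member with the smallest report uploads. Its $X_n$ is broadcast as $o$.
> 4. Each non-member reports whether $\|X_n-o\|\le R$. If so, it is *eligible*.
>
> *// Phase (2)*
>
> 5. Assign the non-members independently and uniformly to $k-1$ blocks. Set $w=o$.
> 6. **For** each block that has an eligible client:
>    - The server broadcasts $w$, and each eligible client in the block reports $\langle X_n-o,w-Y\rangle$.
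>    - A client $n$ with the smallest report uploads.
>    - Replace $w$ by the point of the segment $[w,X_n]$ closest to $Y$.
> 7. Output $w$.

An eligible client reports an inner product $\langle X_n-o,v\rangle$ to accuracy $R\|v\|/d^2$, which takes $O(\log(2d))$ bits.

### 4.3 Case Three: Sketches

Longer reports let the server compare clients with one another. Algorithm 2 uses them to build a short list of client sets that agree internally. It then uses the reference to choose from the list.

Let $s=\lfloor\min\{c_1b,d,kL\}\rfloor$ and $k'=\lceil k/4\rceil$. Let $G$ and $G'$ be shared $s\times d$ matrices with independent $\mathcal N(0,1/s)$ entries. The quantizer $Q$ first replaces any vector of norm above $C_3R$ by zero. It then rounds each coordinate, independently and without bias, to one of the two nearest multiples of $R/\sqrt s$. For a set $S$ of clients, a subscript $S$ denotes the average over $S$.

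> **Algorithm 2: Sketch Selection**
>
> 1. Run Phase (1). If fewer than $k'$ clients are eligible, output $o$.
> 2. Each eligible client reports
> $$u_n=Q(G(X_n-o)),\quad y_n=Q(G(X_n'-o)),\quad v_n=Q(G'(X_n-o)),$$
> and the inner product $t_n=\langle X_n-o,Y'-o\rangle$, to the accuracy above.
> 3. Let $W$ be the uniform distribution on sets of $k'$ eligible clients. Set $\lambda=L/(8C_4\Psi)$.
> 4. **For** each eligible $n$ in order, let $\pi_n=W(\,\cdot\mid n\in S)$. Then update every set $S$ containing $n$:
> $$W(S)\leftarrow W(S)\,\frac{e^{-\lambda\|y_n-u_S\|^2}}{\mathbb E_{S'\sim\pi_n}e^{-\lambda\|y_n-u_{S'}\|^2}}.$$
> 5. Form a list $\mathcal L$ by drawing $\lceil N^{C_5+1}\rceil$ sets from each $\pi_n$.
> 6. Choose $\hat S\in\mathcal L$ minimizing $\|v_S\|^2-2t_S$. Its members upload, and the server outputs $X_{\hat S}$.

The server maintains exponentially many weights. The purpose of this algorithm is to show that Theorem 1 is tight.

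## 5 CONCLUSION

We determined the minimax error of reference-based federated mean estimation when relevant clients are rare and uploads are limited. The one-float design of Clipper-RobustFL is sound in this model: with a suitable sequential choice of statistic, one scalar is as good as reports of up to $\sqrt{d\log N}$ bits at equal sample sizes. The discrepancy weights themselves can miss the optimum by a factor of order $\sqrt{d/\log N}$.

Our upper bounds concern mean estimation only. We leave open the regime $kK>N^{1-\eta}$, and whether the rates below the plateau can be attained in polynomial time.

## A PROOF OF THEOREM 1

It suffices to prove $\mathcal R^*\ge c_\eta\min\{d/D_r,x\}$ for each of the four summands $x$ in (2). In each case we draw an instance at random. We show that, with probability at least $0.3$, it satisfies Assumption 1 and the protocol has the claimed error. Some fixed instance then causes this error with probability greater than $1/4$.

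We use the following fact twice. If $\theta$ is Gaussian with covariance $\sigma^2I$ given the server's information, Anderson's inequality gives

$$\mathbb P(\|\hat w-\theta\|^2\ge\sigma^2d/4)\ge\mathbb P(\chi_d^2\ge d/4)\ge1/2. \tag{3}$$

### A.1 The Terms That Do Not Depend on Communication

*The term $d/(kD)$.* Draw $\theta\sim\mathcal N(0,I/(D_r+kD))$. Give the first $k$ clients mean $\theta$ and the others mean zero. Given all data, the posterior covariance is $I/(2(D_r+kD))$. Now apply (3).

*The terms $\delta^2$ and $L/D_r$.* Draw $\theta$ uniformly from $\{\pm a\}^j\times\{0\}^{d-j}$, where $0<a\le0.1/\sqrt{D_r}$. Suppose the clients' distributions do not depend on $\theta$. Each sign is then misestimated with probability at least $\mathbb P(\mathcal N(0,1)>0.1)>0.46$. Hence at least $j/5$ signs are wrong with probability at least $(0.46-0.2)/0.8>0.3$. In that event, the error is at least $a^2j/5$.

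For $\delta^2$, we may assume $\delta>0$. Take $j=d$ and $a=\min\{\delta/\sqrt d,0.1/\sqrt{D_r}\}$, and give all clients mean zero.

For $L/D_r$, take $j=\min\{d,\lfloor\log_2(N/k)\rfloor\}$ and $a=0.1/\sqrt{D_r}$. Place $k$ clients at each vertex and any remaining clients at zero. Since $k\le\sqrt N$, we have $j\ge c\min\{d,L\}$.

It remains to treat $\Gamma$. We have $\Gamma^2\le(d/D)(L/D_r)$, so $\Gamma>d/D$ implies $\Gamma\le L/D_r$, which is already covered. We therefore assume $\Gamma\le d/D$.

### A.2 The Hard Distribution

Set

$$q=\lceil4/\eta\rceil,\qquad c_0=\frac1{8q^2},\qquad\tau^2=c_0\min\left\{\frac1{D_r},\frac\Gamma d\right\},\qquad\alpha=\frac{20k}N .$$

For large $N$, we have $\alpha\le1/2$. Let $\theta=\tau U$, where $U\sim\gamma:=\mathcal N(0,I_d)$. A *planted* client has mean $\theta$. Every other client has its own independent mean drawn from $\mathcal N(0,\tau^2I)$.

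Under $\mathbb P_1$, each client is planted independently with probability $\alpha$. Under $\mathbb P_0$, no client is planted. By Chebyshev's inequality, $\mathbb P_1$ plants fewer than $k$ clients with probability at most $20/19^2<0.06$.

The deviations of a Gaussian sample from its sample mean are independent of that mean, and their law is parameter-free. We include them in the shared randomness $\omega$. The remaining inputs are the sample means, which we rescale to standard Gaussian vectors $Z_1,\dots,Z_N$ and $Z_r$. Put

$$\rho^2=\frac{D\tau^2}{1+D\tau^2},\qquad\rho_r^2=\frac{D_r\tau^2}{1+D_r\tau^2}.$$

Given $U$ and the planted set, the inputs are independent. A planted client has law $\nu_U=\mathcal N(\rho U,(1-\rho^2)I)$, and any other client has law $\gamma$. The reference has law $\mathcal N(\rho_rU,(1-\rho_r^2)I)$. Our choice of $\tau$ gives

$$\rho^2\le c_0,\qquad\rho_r^2\le c_0,\qquad\rho^2\rho_r^2d\le c_0L,\qquad\rho^2\min\{b,d\}\le c_0L. \tag{4}$$

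We may assume that no client reports after uploading. Let $A_n\subseteq\mathbb R^d$ be the set of inputs consistent with the answers of client $n$ to the questions it was asked. Define

$$\Lambda_n=\nu_U(A_n)/\gamma(A_n).$$

Under $\mathbb P_0$, condition on $(U,Z_r,\omega)$ and the messages up to any step. The inputs of the clients that have not uploaded are then independent, each with law $\gamma$ conditioned on its current set $A_n$. This follows by induction, since each message depends on one input and on the past.

Consequently, the current value of each $\Lambda_n$ is a martingale that starts at 1. At most one of them changes in any step, so the product of two distinct ones is also a martingale. There are at most $N(b+1)$ steps. Thus

$$\mathbb E_0\Lambda_n=1,\qquad\mathbb E_0[\Lambda_n\Lambda_j]=1\quad(n\ne j). \tag{5}$$

### A.3 The Evidence in One Client's Reports

**Lemma 1.** *For every client $n$,*

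$$\mathbb E_0\Lambda_n^q\le\exp\big(2q^2\rho^2(\rho_r^2d+\min\{b,d\})\big).$$

Proof. Consider two standard Gaussian vectors $V,V'$ that are jointly Gaussian with cross-covariance $tI_d$. We use two facts about them. The first is hypercontractivity [14]:

$$\big\|\mathbb E[g(V)\mid V']\big\|_q\le\|g(V)\|_{1+(q-1)t^2}.$$

For the second, let $I_j(t)$ be the $j$th moment, under the product law, of the density of their joint law with respect to the product law. Gaussian integration gives

$$I_j(t)=\big[(1-t^2)^{j-1}(1-(j-1)^2t^2)\big]^{-d/2}\le e^{j^2t^2d}\qquad\text{if }j^2t^2\le1/2. \tag{6}$$

Fix $Z_r$, $\omega$, and the inputs of all clients other than $n$. The questions to client $n$ now form a decision tree of depth at most $b$. Its leaves partition $\mathbb R^d$ into at most $2^b$ cells, and $A_n$ is the cell containing $Z_n$. Under $\mathbb P_0$, the input $Z_n\sim\gamma$ is independent of $U$ and of everything fixed, while $U$ has its conditional law given $Z_r$. The conditional value of $\mathbb E_0\Lambda_n^q$ is therefore

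$$\sum_A\gamma(A)^{1-q}\,\mathbb E[\nu_U(A)^q\mid Z_r], \tag{7}$$

where the sum is over the cells of positive measure.

Let $\mu=\mathbb E[\nu_U\mid Z_r]$ be the law of a planted input given $Z_r$. Given $Z_r$, that input and $U$ are jointly Gaussian. Their squared correlation in each coordinate is $\rho^2(1-\rho_r^2)/(1-\rho^2\rho_r^2)\le\rho^2$. Put $\beta=q^2\rho^2\le1/8$. Hypercontractivity gives

$$\mathbb E[\nu_U(A)^q\mid Z_r]\le\mu(A)^{q/(1+(q-1)\rho^2)}\le\mu(A)^{q-\beta}.$$

By the Cauchy–Schwarz inequality and then Jensen's inequality, (7) is at most

$$\Big(\sum_A\frac{\mu(A)^{2q-1}}{\gamma(A)^{2q-2}}\Big)^{1/2}\Big(\sum_A\mu(A)^{1-2\beta}\Big)^{1/2}\le\Big(\int\Big(\frac{d\mu}{d\gamma}\Big)^{2q-1}d\gamma\Big)^{1/2}2^{b\beta}.$$

A planted input and $Z_r$ have cross-covariance $\rho\rho_rI$. Averaging over the conditioning and using (6), we obtain

$$\mathbb E_0\Lambda_n^q\le I_{2q-1}(\rho\rho_r)^{1/2}\,2^{b\beta}\le\exp(2q^2\rho^2\rho_r^2d+q^2\rho^2b).$$

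Applying Jensen's inequality directly within each cell in (7) also gives $\mathbb E_0\Lambda_n^q\le I_q(\rho)\le e^{q^2\rho^2d}$. The two bounds prove the lemma. □

By (4) and Lemma 1, $(\mathbb E_0\Lambda_n^q)^{1/q}\le N^{4qc_0}\le H$, where $H=N^{\eta/4}$.

### A.4 Combining the Clients

Let $\mathcal U$ be the set of clients that upload. Let $\mathcal T$ be the $\sigma$-field generated by $U$, $Z_r$, $\omega$, and all messages. On the inputs, the density of $\mathbb P_1$ with respect to $\mathbb P_0$ is

$$\prod_n\Big(1-\alpha+\alpha\frac{d\nu_U}{d\gamma}(Z_n)\Big).$$

Take its conditional expectation given $\mathcal T$, using the conditional independence in Section A.2. The factor of a client outside $\mathcal U$ becomes $1-\alpha+\alpha\Lambda_n$. The factor of a client in $\mathcal U$ is at least $1-\alpha$. Hence the likelihood ratio $\Lambda$ on $\mathcal T$ satisfies

$$\Lambda\ge\prod_n(1+\alpha x_n),\qquad x_n=\Lambda_n\mathbf 1\{n\notin\mathcal U\}-1.$$

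Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,

$$\log\Lambda\ge\alpha\sum_n(\Lambda_n-1)-\alpha\sum_{n\in\mathcal U}\Lambda_n-\alpha^2\sum_n(1+\Lambda_n^2).$$

We bound the expected absolute value of each term under $\mathbb P_0$:

- The first is at most $\alpha\sqrt N H$, by (5).
- The second is at most $\alpha(NH^q)^{1/q}K^{1-1/q}\le\alpha KH^2$, by Hölder's inequality and $\mathbb E_0|\mathcal U|\le K$.
- The third is at most $2\alpha^2NH^2$.

Because $k^2\le kK\le N^{1-\eta}$, all three are $O(N^{-\eta/4})$. Thus every event $E\in\mathcal T$ satisfies

$$\mathbb P_0(E)-\mathbb P_1(E)\le\mathbb E_0(1-\Lambda)_+\le\mathbb E_0(-\log\Lambda)_+=O(N^{-\eta/4}). \tag{8}$$

Under $\mathbb P_0$, the clients' data are independent of $(\theta,Z_r)$. The posterior covariance of $\theta$ is therefore $\tau^2(1-\rho_r^2)I\succeq\tau^2I/2$. By (3), the event $E=\{\|\hat w-\theta\|^2\ge\tau^2d/8\}$ has $\mathbb P_0(E)\ge1/2$.

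By (8), for large $N$, with $\mathbb P_1$-probability at least $0.4$ the event $E$ occurs and at least $k$ clients are planted. Finally, $\tau^2d=c_0\min\{d/D_r,\Gamma\}$. □

## B PROOF OF THEOREM 2

We write "w.h.p." for probability $1-O(1/N)$. We use the standard tail bounds for a centered vector $\xi\in\mathbb R^j$ with proxy $\sigma^2$. For fixed $v$ and $t\ge1$, each of

$$|\langle v,\xi\rangle|\le C\sigma\|v\|\sqrt t,\qquad\|\xi\|^2\le C\sigma^2(j+t) \tag{9}$$

fails with probability at most $2e^{-t}$. Unless stated otherwise, $t$ is a large enough multiple of $L$ for a union bound over polynomially many events. The half-sample means of a relevant client have proxy $3/D$, and those of the reference have proxy $3/D_r$.

### B.1 Reductions and the Anchor

If $\Psi=d/D_r$, we output the reference mean and apply Markov's inequality. Assume from now on that $\Psi<d/D_r$, so that $\Psi$ equals the sum in (2). Then $L<d$. We also have $L/D<d/D_r$, since otherwise $\Gamma\ge d/D_r$. It follows that

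$$\Psi\ge\Gamma\ge L/D. \tag{10}$$

Write $e_n=X_n-\theta$ and $\zeta=Y-\theta$. The reference is independent of the clients. By (9), w.h.p., for all clients $n$ and all relevant clients $g$,

$$|\langle e_n,\zeta\rangle|\le C\|e_n\|\sqrt{L/D_r},\qquad\|\zeta\|^2\le CdR_0^2,\qquad\|e_g\|\le CR_0. \tag{11}$$

Suppose the anchor group contains a relevant client $g$. For large $C_1$, its report is below the cap, so $\|o-Y\|^2\le\|X_g-Y\|^2+R_0^2$. Subtracting $\|\zeta\|^2$ and using (11) gives

$$\|o-\theta\|^2-CR_0\|o-\theta\|\le CR_0^2 .$$

Hence $\|o-\theta\|\le CR_0$.

Let $k_0$ be a large absolute constant. If $\Psi\ge d/(k_0D)$, we put all clients in the anchor group and output $o$. This suffices because $R_0^2\le(k_0+1)\Psi$. We may therefore assume

$$\Psi<d/(k_0D). \tag{12}$$

Then $k>k_0$ and $R_0^2\le2d/D$. With probability at least $0.98$, the anchor group contains a relevant client and at least $k'$ relevant clients remain outside it. Given this and (11), a large $C_2$ ensures that:

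- $\|o-\theta\|\le R$;
- every relevant non-member is eligible;
- every eligible client has $\|e_n\|\le2R$.

Every vector $v$ used in an inner-product report has $\|v\|\le CR\sqrt d$ w.h.p. By (10), the reporting error is then at most $CR^2d^{-3/2}\le C\Psi$.

We run Algorithm 1 if the first term defining $\Gamma$ is the minimum, and Algorithm 2 otherwise. Each uses at most $k$ uploads.

### B.2 Analysis of Algorithm 1

Here $R\sqrt{L/D_r}\le C\Psi$. Every iterate $w$ is a convex combination of $o$ and eligible points $X_n$. By (11), $|\langle w-\theta,\zeta\rangle|\le C\Psi$. The potential $\psi(w)=\|w-Y\|^2-\|\zeta\|^2$ therefore satisfies

$$\big|\psi(w)-\|w-\theta\|^2\big|\le C\Psi. \tag{13}$$

The line search never increases $\psi$.

Call a block *productive* if it contains a relevant client. Assign $k'$ relevant non-members one at a time. Each lands in a block containing none of the earlier ones with probability at least $0.7$. For large $k_0$, there are thus at least $k/10$ productive blocks with probability at least $0.98$.

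Condition on the group and block assignments. Let $g$ be a relevant client in some block, and let $w$ be the iterate before that block. Then $w$ is independent of $X_g$. By (9) and (10), w.h.p. for all such $g$,

$$\langle w-\theta,e_g\rangle\le\|w-\theta\|\big(\delta+C\sqrt{L/D}\big)\le C\|w-\theta\|\sqrt\Psi.$$

Together with (11), this yields

$$\begin{aligned}
2\langle w-Y,X_g-w\rangle&=-\psi(w)-\|w-\theta\|^2+2\langle w-\theta,e_g\rangle-2\langle\zeta,e_g\rangle\\
&\le-\psi(w)+C\Psi.
\end{aligned}$$

The selected client $n$ has a report no larger than that of $g$, so it satisfies the same inequality with a larger constant $C'$. Also $\|X_n-w\|\le2R$. For every $t\in[0,1]$, the next iterate $w^+$ therefore satisfies

$$\psi(w^+)-C'\Psi\le(1-t)\big(\psi(w)-C'\Psi\big)+4t^2R^2.$$

Take $t=2/(j+1)$ at the $j$th productive block. By induction, $\psi\le C'\Psi+16R^2/(j+1)$ after that block. At the end $j\ge k/10$, and $R^2/k\le C\Psi$. By (13), the final error is at most $C\Psi$. The total failure probability is at most $0.04+O(1/N)$.

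### B.3 Analysis of Algorithm 2

Here $\Gamma=dL/(D\min\{b,d\})$, so (12) gives $\min\{b,d\}>k_0L$. We choose $k_0$ after $c_1$, large enough that $s\ge L$. By the definition of $s$,

$$L\le s\le\min\{d,kL\},\qquad R^2L/s\le C\Psi. \tag{14}$$

Let $S^*$ consist of the first $k'$ relevant non-members. By (9), w.h.p.,

$$\|e_{S^*}\|^2\le2\delta^2+Cd/(kD)\le C\Psi.$$

We condition on the groups, on $Y$, and on all $X_n$, assuming this bound and the events of Section B.1 that concern them.

We use three facts about a Gaussian matrix $G$ as in Section 4.3 [17]. First, for fixed $u,v$ and $s\ge L$, Bernstein's inequality gives

$$|\langle Gu,Gv\rangle-\langle u,v\rangle|\le C\|u\|\|v\|\sqrt{L/s}. \tag{15}$$

For suitable $C$, the failure probability is at most any prescribed power of $1/N$. Second, $\mathbb E\|G\|\le1+\sqrt{d/s}$. Third, the matrix deviation inequality [17, Theorem 9.1.1] states that, for bounded $B\subset\mathbb R^d$,

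$$\mathbb E\sup_{v\in B}\big|\|Gv\|-\|v\|\big|\le\frac C{\sqrt s}\,\mathbb E_{z\sim\mathcal N(0,I)}\sup_{v\in B}|\langle z,v\rangle|.$$

Take $B$ to be the convex hull of the vectors $e_n$ of the eligible clients. The right side is then at most $CR\sqrt{L/s}$. By Markov's inequality, with probability at least $0.98$,

$$\|G\|^2\le Cd/s,\qquad\big|\|Ge_S\|-\|e_S\|\big|\le C\sqrt\Psi\quad\text{for all sets $S$ of $k'$ eligible clients}. \tag{16}$$

**Step 1: Quantization.** By (9) and (15), we can fix $C_3$, independently of $c_1$ and $k_0$, so that w.h.p. only the $y_n$-reports of irrelevant clients are replaced by zero. We analyze the run in which no other report is ever replaced. It agrees with the actual run w.h.p.

In the actual run, each quantized vector is $R/\sqrt s$ times an integer vector of $\ell_1$-norm at most $(C_3+1)s$. There are $2^{O(s)}$ such vectors. For small $c_1$, the three sketches use at most $b/2$ bits. The remaining reports use $O(\log(2d))\le b/2$ bits.

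Let $u^*=G(\theta-o)$ and $\Delta_S=u_S-u^*$. Then $\Delta_S-Ge_S$ is an average of $k'$ independent rounding errors, so it has proxy $R^2/(sk')$. Apply (9) with $t=(k'+1)L$, and take a union bound over the at most $N^{k'}$ sets. W.h.p., all these averages have squared norm at most $CR^2(1/k'+L/s)\le C\Psi$. With (16), this gives

$$\big|\|\Delta_S\|-\|e_S\|\big|\le C\sqrt\Psi\quad\text{for all }S. \tag{17}$$

In particular, $\|\Delta_{S^*}\|^2\le C\Psi$.

**Step 2: The list contains an accurate set.** By (15), w.h.p., $\|G(\theta_g-\theta)\|\le C\delta$ for all $g\in S^*$. Condition further on $G$, on all $u_n$, and on all $y_n$ with $n\notin S^*$, assuming this bound, (16), and (17).

The vectors $y_g-u^*$ for $g\in S^*$ are now independent. Each has mean $G(\theta_g-\theta)$ and proxy $3\|G\|^2/D+R^2/s\le C\Psi/L$. Put $\sigma^2=C_4\Psi/L$, so that $\lambda=1/(8\sigma^2)$. For large $C_4$ and every $v$,

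$$\mathbb Ee^{\langle v,y_g-u^*\rangle}\le e^{\sigma\sqrt L\|v\|+\sigma^2\|v\|^2/2}\le Ne^{\sigma^2\|v\|^2}. \tag{18}$$

Define

$$a_g(S)=e^{\lambda\|y_g-u^*\|^2-\lambda\|y_g-u_S\|^2}=e^{2\lambda\langle y_g-u^*,\Delta_S\rangle-\lambda\|\Delta_S\|^2}.$$

By (18),

$$\mathbb Ea_g(S)\le Ne^{-\lambda\|\Delta_S\|^2/2},\qquad\mathbb E[1/a_g(S^*)]\le Ne^{3\lambda\|\Delta_{S^*}\|^2/2}\le N^C.$$

The distribution $\pi_g$ depends only on the reports $y_n$ of earlier clients, so it is independent of $y_g$. Markov's inequality and a union bound show that, w.h.p., for all $g\in S^*$,

$$\mathbb E_{S\sim\pi_g}a_g(S)\le N^3\,\mathbb E_{S\sim\pi_g}e^{-\lambda\|\Delta_S\|^2/2},\qquad a_g(S^*)\ge N^{-C}. \tag{19}$$

Each update preserves the total mass of $W$, and $W(S^*)$ changes only at members of $S^*$. Hence

$$1\ge W_{\mathrm{final}}(S^*)\ge N^{-k'}\prod_{g\in S^*}\frac{a_g(S^*)}{\mathbb E_{S\sim\pi_g}a_g(S)}.$$

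At least one factor of the product is at most $N$. For the corresponding $g$, (19) gives

$$\mathbb E_{S\sim\pi_g}e^{-\lambda\|\Delta_S\|^2/2}\ge N^{-C_5}$$

with an absolute constant $C_5$. Therefore $\pi_g$ puts mass at least $N^{-C_5}/2$ on sets with $\lambda\|\Delta_S\|^2\le2(C_5+1)L$. W.h.p., one of these sets is drawn into $\mathcal L$. By (17), it satisfies $\|e_S\|^2\le C\Psi$.

**Step 3: The reference selects an accurate set.** The list has at most $N^C$ members. It is independent of $G'$, of $Y'$, and of the rounding of the $v_n$. Let $h=\theta-o$ and $\zeta'=Y'-\theta$. Write $v_S=G'(h+e_S)+\xi_S$, where $\xi_S$ is the average rounding error.

Recall that $\|h\|\le R$ and $\|e_S\|\le2R$. By (9), (14), and (15), w.h.p., every $S\in\mathcal L$ satisfies

$$\begin{aligned}
\langle G'e_S,G'(e_S+2h)\rangle&=\|e_S\|^2+2\langle e_S,h\rangle+O(\|e_S\|\sqrt\Psi),\\
\|\xi_S\|^2+2|\langle\xi_S,G'(h+e_S)\rangle|&\le CR^2\big(1/k+\sqrt{L/(sk)}\big)\le C\Psi,\\
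t_S&=\langle h,h+\zeta'\rangle+\langle e_S,h\rangle+O(\|e_S\|\sqrt\Psi+\Psi).
\end{aligned}$$

The last line uses $L/D_r\le\Psi$. The terms $\langle e_S,h\rangle$ cancel in the score, leaving

$$\|v_S\|^2-2t_S=J_0+\|e_S\|^2+O(\|e_S\|\sqrt\Psi+\Psi),$$

where $J_0=\|G'h\|^2-2\langle h,h+\zeta'\rangle$ does not depend on $S$. Comparing $\hat S$ with the set from Step 2 gives $\|e_{\hat S}\|^2\le C\Psi$. The total failure probability is at most $0.04+O(1/N)<1/4$. □

## C PROOFS OF PROPOSITION 1 AND COROLLARY 2

**Proof of Proposition 1.** Let the reference and $k$ clients have distribution $\mathcal N(0,I)$. Give every other client the point mass at a vector $v$ with $\|v\|^2=d/(2D)$. Write $\bar z_n$ and $\bar z_r$ for the full sample means. For our loss, $d_{\mathcal F}(\mathcal D_n,\mathcal D_r)$ equals $\|\bar z_n-\bar z_r\|$ times twice the radius of the model set.

Since $d\ge CL$, chi-square concentration gives, w.h.p.,

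$$0.9\,d/D\le\|\bar z_g\|^2\le2d/D\quad\text{for every relevant }g.$$

By (9) and $d\ge CLD/D_r$, we also have $|\langle\bar z_n,\bar z_r\rangle|\le d/(20D)$ for all $n$, w.h.p. Thus

$$\|\bar z_g-\bar z_r\|^2-\|v-\bar z_r\|^2\ge(0.9-0.5-0.2)\,d/D>0.$$

Every relevant client therefore has a larger discrepancy than every other client.

Suppose a relevant client had a larger weight than an irrelevant one. Swapping the two weights would decrease the first term of (1) and preserve the second. Hence every solution puts total weight at most $k/N\le1/4$ on the relevant clients. The weighted minimizer is $\sum_np_n\bar z_n$, which lies in the model set. Its norm is at least

$$\frac34\sqrt{\frac d{2D}}-\frac14\sqrt{\frac{2d}D}=\sqrt{\frac d{32D}}.\qquad\square$$

**Proof of Corollary 2.** Parties holding Gaussian samples can produce the classification samples by appending an independent $\mathcal N(1,1)$ coordinate and applying a random sign. A classification protocol can therefore be run on the instances of Appendix A. Each prior used there has $\mathbb E\|\theta\|^2\le d/D_r\le1$, so $\|\theta\|\le10$ with probability at least $0.99$.

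Let $\phi(t)=(1,t)/\|(1,t)\|$, and let $F$ be the standard normal distribution function. A classifier with unit normal $w$ has risk $F(-\langle w,(1,\theta)\rangle)$. When $\|\theta\|\le10$, the derivative of $F$ is bounded below on the relevant interval. The excess risk is then at least

$$c\big(\|(1,\theta)\|-\langle w,(1,\theta)\rangle\big)\ge\frac c2\|w-\phi(\theta)\|^2.$$

Let $\hat\theta$ minimize $\|w-\phi(t)\|$ over $\|t\|\le10$. Then $\|\phi(\hat\theta)-\phi(\theta)\|\le2\|w-\phi(\theta)\|$. The map $\phi$ is bi-Lipschitz on this ball, so $\|\hat\theta-\theta\|^2$ is at most a constant times the excess risk.

Apply Appendix A to the estimator $\hat\theta$. Under one of its priors, with probability at least $0.3-0.01>1/4$, the instance has at least $k$ relevant clients and the excess risk is at least $c'_\eta\Psi$. □
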